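# Computing Lewis Weights to High Precision with Logarithmically Many Leverage Score Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two randomized algorithms that compute $\epsilon$-approximate $\ell_p$ Lewis weights of a full-rank $A\in\mathbb R^{m\times n}$. The first works for every $p>2$ and uses $O(\log(mp/\epsilon))$ leverage score computations together with $O(p\log(mp/\epsilon))$ linear system solves. Fazel, Lee, Padmanabhan, and Sidford used $O(p^3\log(mp/\epsilon))$ leverage score computations, and the bounds that followed theirs are all at least linear in $p$. The second algorithm works for $p\ge4$ and runs in time $\widetilde O((n+\sqrt{np})(\mathrm{nnz}(A)+n^2)\log(1/\epsilon))$ without fast matrix multiplication. For all $p\le n$ this is $\widetilde O(mn^2\log(1/\epsilon))$, which is the classical cost of one leverage score computation up to logarithmic factors.

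## 1 Introduction to Lewis Weights

This paper concerns the cost of computing the following row scores when $p$ is large.

**Definition 1** [Lew78, CP15]. Let $A\in\mathbb R^{m\times n}$ have rank $n$ and nonzero rows $a_1,\dots,a_m$. Its $\ell_p$ Lewis weights form the unique positive vector $\overline w$ with
$$\overline w_i^{\,2/p}=a_i^\top\big(A^\top\overline W^{1-2/p}A\big)^{-1}a_i\quad\text{for all }i\in[m],\qquad \overline W=\mathrm{Diag}(\overline w).$$

**Motivation.** For $p=2$ these weights are the leverage scores of $A$. As $p\to\infty$, they describe the smallest ellipsoid containing the points $\pm a_i$. They are used to sample rows while preserving $\ell_p$ norms [CP15] and to build barriers for linear programming [LS19]. It is natural to ask how much more they cost than leverage scores. Their optimal running time is posed as Question 3.3 in [WY25].

**Our Goal.** Given $\epsilon\in(0,1/2]$, we seek *$\epsilon$-approximate Lewis weights*: a vector $\widehat w$ with
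$$(1-\epsilon)\overline w_i\le\widehat w_i\le(1+\epsilon)\overline w_i\quad\text{for all }i\in[m].\tag{1.1}$$
The runtime should be polylogarithmic in $1/\epsilon$. We write $L=\log(mp/\epsilon)$, and $\widetilde O$ hides powers of $\log(mp)$ only.

We distinguish two primitives, each for a positive diagonal matrix $D$.

- A *leverage score computation* returns all $m$ numbers $a_i^\top(A^\top DA)^{-1}a_i$. It takes time $O(mn^2)$ classically and $O(mn^{\omega-1})$ with fast matrix multiplication.
- A *linear solve* returns one vector $(A^\top DA)^{-1}b$. To inverse polynomial accuracy it takes time $\widetilde O(\mathrm{nnz}(A)+n^\omega)$.

The standard reduction from the first primitive to the second uses $n$ solves.

**Prior Results.** Cohen and Peng [CP15] gave a fast iteration for $p<4$. For $p\ge4$, Fazel, Lee, Padmanabhan, and Sidford [FLPS22] gave a parallel algorithm using $O(p^3L)$ leverage score computations and a sequential one with runtime $O(pmn^2L)$. Gribling, Sidford, and Zhang [GSZ26] lowered the count to $O(p^2\log(m/\epsilon))$.

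Padmanabhan [Pad26] then showed that the fixed-point iteration of [Lee16] needs only $O(pL)$ computations. Chu and Li [CL26] and Chen (see [Pad26]) obtained this independently. As reported in [CL26, Remark 13], an algorithm of Song needs $\widetilde O(p+\sqrt p\log(1/\epsilon))$ iterations.

In all of these bounds, a polynomial in $p$ multiplies the full cost of leverage scores. Cutting-plane methods [CP15] instead pay polynomial factors in $n$, and they may be preferable when $p$ is far larger than $n$.

### 1.1 Our Contribution

Our first result moves the polynomial dependence on $p$ to the cheaper primitive.

**Theorem 1 (Main Theorem (Parallel)).** *For every $p>2$, Algorithm 1 returns $\epsilon$-approximate Lewis weights with probability at least $1-\epsilon$. It makes $O(\log(mp/\epsilon))$ leverage score computations in expectation. Apart from these, it runs $O(pL)$ iterations, each with $O(1)$ linear solves and $O(\mathrm{nnz}(A))$ other operations. It can be implemented in expected time*
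$$O\big(mn^{\omega-1}L+p\,(\mathrm{nnz}(A)+n^\omega)L^2\big).$$

Counted in linear solves alone, the cost drops from $O(npL)$ in [Pad26] to $O((n+p)L)$. Our second result replaces the solves by matrix–vector products and lowers the power of $p$.

**Theorem 2 (Main Theorem (Sequential)).** *For every $p\ge4$, Algorithm 4 returns $\epsilon$-approximate Lewis weights with probability at least $2/3$. Without fast matrix multiplication, its runtime is*
$$\widetilde O\big((n+\sqrt{np})\,(\mathrm{nnz}(A)+n^2)\log(1/\epsilon)\big)\ \le\ \widetilde O\big((1+\sqrt{p/n})\,mn^2\log(1/\epsilon)\big).$$

Coordinatewise medians of independent runs amplify the success probability.

| Source | Leverage score computations | Runtime (dense $A$, $\omega=3$) |
|---|---|---|
| [FLPS22], parallel | $O(p^3L)$ | $O(p^3mn^2L)$ |
| [FLPS22], sequential | not applicable | $O(pmn^2L)$ |
| [GSZ26] | $O(p^2L)$ | $O(p^2mn^2L)$ |
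| [Pad26, CL26] | $O(pL)$ | $O(pmn^2L)$ |
| Song (see [CL26]) | $\widetilde O(p+\sqrt p\,L)$ | $\widetilde O((p+\sqrt p\,L)\,mn^2)$ |
| Theorem 1 | $O(L)$, plus $O(pL)$ solves | $O(mn^2L+p(mn+n^3)L^2)$ |
| Theorem 2 | not applicable | $\widetilde O((1+\sqrt{p/n})\,mn^2L)$ |

*Table 1: High-precision algorithms for $p\ge4$.*

**Remark 1.** It is argued in [FLPS22] that $O(L)$ *iterations* should be hard to achieve, because of the consequences for parallel linear programming. Theorem 1 is consistent with this: it still has $O(pL)$ iterations, and its saving is in work rather than depth. Our algorithms are also randomized, unlike those of [FLPS22, Pad26]. We count exact real operations, including powers and Gaussian samples, and make no claim about bit complexity.

### 1.2 Overview of Approach

The fixed-point iteration replaces $w$ by the leverage scores of $W^{1/2-1/p}A$. Leverage scores can be estimated from a few solves with random right-hand sides [SS11]. Used directly, however, such estimates require a number of solves polynomial in $1/\epsilon$.

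**Our Approach.** We keep the exact scores of one earlier iterate, the *snapshot*, and refresh it about once every $p$ iterations. In between, we estimate the current scores from a constant number of Gaussian samples correlated with samples for the snapshot. Three facts show that this suffices, even far from the solution.

1. The KL contraction of [Pad26] has a nonnegative slack $\mathcal E$, which depends only on the current Gram matrix (Lemma 3).
2. Three solves produce a Gaussian coupling whose total lack of correlation, weighted by $\overline w$, is at most the slack of the iterate plus the slack of the snapshot (Lemma 5).
3. There is a positive, unbiased estimator that increases the expected KL divergence by only a small multiple of this lack of correlation (Lemma 6).

The slack therefore pays for the noise. It also bounds the number of outlying eigenvalues when the snapshot is used as a preconditioner. Since the slacks sum to about $n\log m$, conjugate gradients can perform all the solves with about $n+p$ matrix–vector products.

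For $p$ beyond $n\log m$, the relevant ellipsoids are within a constant factor of the optimal one. In this range we optimize the ellipsoid directly, using accelerated random rank-two updates. This reduces $p$ to $\sqrt{np}$.

### 1.3 Applications and Related Work

**Regularized D-optimal design.** The minimizer of the regularized design objective in [FLPS22] is $\overline w^{\,1-2/p}$. Both theorems therefore solve that problem to coordinatewise relative error $\epsilon$.

**Sketched fixed-point iterations.** Approximate leverage scores are used inside this iteration in [CCLY19, AGS24, Pad26]. The closest precedent for our schedule is due to Woodruff and Yasuda [WY25], who alternate crude sketches with occasional accurate ones to approximate the John ellipsoid. Implemented by sketching, all of these methods have cost polynomial in $1/\epsilon$.

**Variance reduction.** Snapshots come from SVRG [JZ13], and we refresh them by a coin toss as in [KHR20]. Known norms are used to sharpen random projections in [LHC06].

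**Acceleration.** Section 4 builds on accelerated randomized descent [Nes12], in the linear coupling form of [AO17]. Paying for a truncated gradient with the progress of the descent step is an idea of [AO15]. A homotopy in $p$ appears in [LS19]. The behavior of conjugate gradients with few outlying eigenvalues is classical [AL86].

### 1.4 Notation and Preliminaries

We assume $m\ge2$ and put $\beta=1-2/p$. The exponent $\omega\in(2,3]$ is such that $n\times n$ matrices can be multiplied and inverted in time $O(n^\omega)$. We write $\|x\|_G^2=x^\top Gx$. Unmarked norms are Euclidean or spectral. For $w>0$ and $H\succ0$, define
$$H(w)=A^\top W^\beta A,\qquad \tau_i(H)=a_i^\top H^{-1}a_i,\qquad \sigma_i(w)=w_i^\beta\,\tau_i(H(w)),\qquad \overline H=H(\overline w).$$
The $\sigma_i(w)$ are leverage scores, so they lie in $(0,1]$ and sum to $n$. The same holds for $\overline w=\sigma(\overline w)$.

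For a matrix $X$ with positive eigenvalues $\lambda_j$, let $\mathcal B(X)=\operatorname{Tr}X-n-\log\det X$. Since $e^s-1-s\ge\frac13\min\{1,s^2\}$ for all real $s$,
$$\mathcal B(X)\ge\tfrac13\sum_j\min\{1,\log^2\lambda_j\}.\tag{1.2}$$

## 2 Our Algorithm

Fix $k=200$ and $\kappa=\frac{k-3}{(k-1)(k-2)}$. For $x,y\in\mathbb R^k$ and $\tau_0>0$, define
$$\mathrm{Est}(x,y,\tau_0)=\tau_0\frac{\langle x,y\rangle^2}{\|y\|^4}+\kappa\left(\|x\|^2-\frac{\langle x,y\rangle^2}{\|y\|^2}\right).\tag{2.1}$$
This estimates the variance of the entries of $x$ by regressing them on those of $y$, whose variance $\tau_0$ is known. In the algorithms below, $H$ is represented by its weights and is not formed in ordinary iterations.

> **Algorithm 1: Variance-reduced fixed-point iteration**
>
> 1. Set $\delta=\epsilon^3/(24mp^3)$, $T=\lceil2p\log(1/\delta)\rceil$, and $w^{(0)}=\frac nm\mathbf 1$.
> 2. For $t=0,\dots,T-1$, with $w=w^{(t)}$, $H=H(w)$, and $d_t=\min\{t+2,p\}$:
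>    - With probability $2/d_t$, set $W_0\leftarrow W$ and $H_0\leftarrow H$, and compute $\tau(H_0)$.
>    - Set $\widetilde\tau\leftarrow\mathrm{Sketch}(H,H_0)$.
>    - Set $w_i^{(t+1)}\leftarrow\min\{1,\max\{\delta,\,w_i^\beta\widetilde\tau_i\}\}$ for all $i$.
> 3. With $M=H(w^{(T)})^{-1}$, return $\widehat w_i=(a_i^\top Ma_i)^{p/2}$.

> **Algorithm 2: $\mathrm{Sketch}(H,H_0)$**
>
> 1. For $j=1,\dots,k$, draw fresh independent $g_0,g_1\sim N(0,I_m)$ and compute
> $$\xi_0=H_0^{-1}A^\top W_0^{\beta/2}g_0,\qquad \xi_1=H^{-1}A^\top W^{\beta/2}g_1,$$
> $$\xi=\xi_0+(H+H_0)^{-1}(H-H_0)(\xi_1-\xi_0).$$
> Set $(x_i)_j=a_i^\top\xi$ and $(y_i)_j=a_i^\top\xi_0$ for all $i$.
> 2. Return $\widetilde\tau_i=\mathrm{Est}(x_i,y_i,\tau_i(H_0))$ for all $i$.

Since $d_0=2$, the first iteration always takes a snapshot. The next lemma justifies the output rule.

**Lemma 1 (Lewis Weights from a Matrix).** *Let $M\succ0$, and suppose that $\mathcal B(\overline HM)$ or $\mathcal B(\overline H^{-1}M^{-1})$ is at most $\epsilon^2/(3p^2)$. Then*
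$$e^{-\epsilon/p}\,\overline H^{-1}\preceq M\preceq e^{\epsilon/p}\,\overline H^{-1},\tag{2.2}$$
*and $\widehat w_i=(a_i^\top Ma_i)^{p/2}$ satisfies (1.1).*

*Proof.* By (1.2), every eigenvalue $\lambda$ of $\overline HM$ has $|\log\lambda|\le\epsilon/p$. This is (2.2). Definition 1 then gives $|\log(\widehat w_i/\overline w_i)|\le\epsilon/2$. ∎

### 2.1 Analysis of the Fixed-Point Step

We use two measures of error, neither of which the algorithm evaluates:
$$\mathcal K(w)=\sum_i\Big(\overline w_i\log\frac{\overline w_i}{w_i}-\overline w_i+w_i\Big)\ge0,\qquad
\mathcal E(H)=\operatorname{Tr}(\overline H^{-1}H)-n+\sum_i\overline w_i\log\frac{\tau_i(H)}{\tau_i(\overline H)}.$$
Let $K_t=\mathbb E\,\mathcal K(w^{(t)})$. Let $E_t=\mathbb E\,\mathcal E(H)$ and $F_t=\mathbb E\,\mathcal E(H_0)$ for the matrices passed to Sketch in iteration $t$.

**Lemma 2 (Iteration Complexity).** *Algorithm 1 satisfies*
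$$K_T\le\frac{\epsilon^3}{3p^2}\qquad\text{and}\qquad\sum_{t<T}(E_t+F_t)=O(n\log m+T).$$

The proof compares the progress of an exact step (Lemma 3) with the loss caused by sketching (Lemma 4).

#### 2.1.1 Exact Progress and Sketching Loss

The following is the contraction of [Pad26, Lemma 2.1], stated for unnormalized weights and with its slack retained.

**Lemma 3 (Progress of an Exact Step).** *For all $H\succ0$ we have $\mathcal E(H)\ge\mathcal B(\overline H^{-1}H)\ge0$. For all $w>0$,*
$$\mathcal K(\sigma(w))\le\beta\,\mathcal K(w)-\mathcal E(H(w)).$$
*In particular, $\mathcal E(H(w))\le\mathcal K(w)$.*

*Proof.* Let $u_i=\overline H^{-1/2}a_i/\sqrt{\tau_i(\overline H)}$ and $G=\overline H^{-1/2}H\overline H^{-1/2}$. The $u_i$ are unit vectors, and Definition 1 gives $\sum_i\overline w_iu_iu_i^\top=I$. By Jensen's inequality in an eigenbasis of $G$,
$$\sum_i\overline w_i\log\frac{\tau_i(H)}{\tau_i(\overline H)}=\sum_i\overline w_i\log(u_i^\top G^{-1}u_i)\ge-\sum_i\overline w_i\,u_i^\top(\log G)u_i=-\log\det G.$$
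This proves the first claim.

Now let $H=H(w)$. Both $\sigma(w)$ and $\overline w$ sum to $n$, and $\sigma_i(w)/\overline w_i=(w_i/\overline w_i)^\beta\,\tau_i(H)/\tau_i(\overline H)$. Hence
$$\mathcal K(\sigma(w))=\beta\big(\mathcal K(w)+n-\|w\|_1\big)-\mathcal E(H)+\operatorname{Tr}(\overline H^{-1}H)-n.$$
The AM–GM inequality gives $\operatorname{Tr}(\overline H^{-1}H)=\sum_iw_i^\beta\overline w_i^{1-\beta}\le\beta\|w\|_1+(1-\beta)n$, which proves the second claim. The last claim follows from $\mathcal K\ge0$. ∎

Call a solver for $Gz=b$ *$\zeta$-accurate* if, on every input, it returns $\widetilde z$ with $\|\widetilde z-z\|_G\le\zeta\|z\|_G$ with probability at least $1-\zeta$. We fix $\zeta=c_0\delta^2/\sqrt n$ for a sufficiently small absolute constant $c_0$. Thus $\log(1/\zeta)=O(L)$.

**Lemma 4 (Loss from Sketching).** *Conditioned on the iterate $w$ and the snapshot, the next iterate $w^+$ satisfies*
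$$\mathbb E\,\mathcal K(w^+)\le\mathcal K(\sigma(w))+\tfrac18\big(\mathcal E(H)+\mathcal E(H_0)\big)+2m\delta.$$
*This remains true if the solves with $H$ and $H+H_0$ are only $\zeta$-accurate.*

We prove Lemma 4 in Section 3.

#### 2.1.2 Iteration Complexity

*Proof of Lemma 2.* Put $F_{-1}=0$. Lemmas 3 and 4 and the refresh rule give
$$K_{t+1}\le\beta K_t-\tfrac78E_t+\tfrac18F_t+2m\delta,\qquad d_tF_t=2E_t+(d_t-2)F_{t-1}.$$
Define $\Phi_t=K_t+\frac14(d_t-2)F_{t-1}\ge0$. Using $d_{t+1}-2\le d_t-1$ and then these two relations,
$$\begin{aligned}\Phi_{t+1}&\le K_{t+1}+\tfrac12E_t+\tfrac14(d_t-2)F_{t-1}-\tfrac14F_t\\&\le\Phi_t-\tfrac2pK_t-\tfrac38E_t-\tfrac18F_t+2m\delta.\end{aligned}\tag{2.3}$$
Since $\overline w_i\le1$, we have $\Phi_0=\mathcal K(w^{(0)})\le n\log(m/n)\le m$. Summing (2.3) over $t$ proves the second claim.

Next, $F_t\ge(d_t-2)F_{t-1}/p$, so (2.3) implies $\Phi_{t+1}\le(1-\frac1{2p})\Phi_t+2m\delta$. Therefore
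$$K_T\le\Phi_T\le m\delta+4pm\delta\le\epsilon^3/(3p^2).\qquad∎$$

## 3 Analysis of Sketch(·): The Parallel Algorithm

We first bound the lack of correlation between $x_i$ and $y_i$, and then its effect on the estimator.

**Lemma 5 (Gaussian Coupling).** *In Algorithm 2, the pair $(a_i^\top\xi,\,a_i^\top\xi_0)$ is centered Gaussian with variances $\tau_i(H)$ and $\tau_i(H_0)$. Its correlation $c_i$ satisfies*
$$\sum_i\overline w_i(1-c_i^2)\le\mathcal E(H)+\mathcal E(H_0).$$

*Proof.* The vectors $\xi_0\sim N(0,H_0^{-1})$ and $\xi_1\sim N(0,H^{-1})$ are independent. Replacing $A$ by $AP$, for invertible $P$, multiplies $\xi_0,\xi_1,\xi$ by $P^{-1}$ and changes nothing in the statement. We may thus assume $H_0=I$ and $H=\mathrm{Diag}(\lambda)$. Then, coordinatewise,
$$\xi=\frac{2}{\lambda+1}\,\xi_0+\frac{\lambda-1}{\lambda+1}\,\xi_1,\qquad \frac{4}{(\lambda+1)^2}+\frac{(\lambda-1)^2}{\lambda(\lambda+1)^2}=\frac1\lambda.$$
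So $\mathbb E\,\xi\xi^\top=H^{-1}$ and $\mathbb E\,\xi\xi_0^\top=H_{\rm mid}^{-1}$, where $H_{\rm mid}=(H+H_0)/2$. It follows that
$$c_i^2=\frac{\tau_i(H_{\rm mid})^2}{\tau_i(H)\,\tau_i(H_0)}.$$
The trace term in $\mathcal E$ is affine in $H$. Hence
$$\sum_i\overline w_i(1-c_i^2)\le-\sum_i\overline w_i\log c_i^2=\mathcal E(H)+\mathcal E(H_0)-2\mathcal E(H_{\rm mid}).$$
Finally, $\mathcal E(H_{\rm mid})\ge0$ by Lemma 3. ∎

**Lemma 6 (Bias of the Estimator).** *Let $x,y\in\mathbb R^k$ consist of $k$ independent copies of a centered Gaussian pair with variances $\tau,\tau_0>0$ and correlation $c$. Then $\rho=\mathrm{Est}(x,y,\tau_0)/\tau$ is almost surely positive, and*
$$\mathbb E\rho=1,\qquad \mathbb E\log\rho\ge-\tfrac18(1-c^2).$$

*Proof.* By scaling, assume $\tau=\tau_0=1$. Write $x=cy+sz$, where $s^2=1-c^2$ and $z\sim N(0,I_k)$ is independent of $y$. We use the $\chi^2$ moments
$$\mathbb E\|y\|^{-2}=\frac1{k-2},\qquad\mathbb E\|z\|^8\le(k+6)^4,\qquad\mathbb E\|x\|^{-8}\le(k-8)^{-4}.$$
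Given $y$, the two terms of (2.1) have means $c^2+s^2/\|y\|^2$ and $\kappa s^2(k-1)$. Therefore $\mathbb E\rho=c^2+\frac{s^2}{k-2}+\frac{s^2(k-3)}{k-2}=1$.

Let $\mu\in[0,1]$ be the squared sine of the angle between $x$ and $y$, and let $u=\kappa\|y\|^2$. Then
$$\rho=\frac{\|x\|^2}{\|y\|^2}\,(1-\mu+\mu u)>0.$$
The norms $\|x\|$ and $\|y\|$ have the same law. By concavity of the logarithm and Cauchy–Schwarz,
$$\mathbb E\log\rho\ge\mathbb E[\mu\log u]\ge-\sqrt{\mathbb E\mu^2}\,\sqrt{\mathbb E\log^2u}.$$
Since $\mu\le s^2\|z\|^2/\|x\|^2$, a second use of Cauchy–Schwarz gives $\sqrt{\mathbb E\mu^2}\le s^2\frac{k+6}{k-8}$. Also $\log^2u\le u+u^{-1}-2$, while $\mathbb Eu=\kappa k\le1$ and $\mathbb Eu^{-1}=\frac{k-1}{k-3}$. Hence $\mathbb E\log^2u\le\frac2{k-3}$. For $k=200$ we have $\frac{206}{192}\sqrt{\frac2{197}}<\frac18$. ∎

*Proof of Lemma 4.* Suppose the solves are exact. Before clipping, the new weights are $v_i=\sigma_i(w)\rho_i$, where $\rho_i=\widetilde\tau_i/\tau_i(H)$. By Lemmas 6 and 5,
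$$\mathbb E\,\mathcal K(v)=\mathcal K(\sigma(w))-\sum_i\overline w_i\,\mathbb E\log\rho_i\le\mathcal K(\sigma(w))+\tfrac18\big(\mathcal E(H)+\mathcal E(H_0)\big).$$
We have $\partial\mathcal K/\partial v_i=1-\overline w_i/v_i$. So lowering a coordinate to $1$ does not increase $\mathcal K$, and raising one to $\delta$ increases it by at most $\delta$. This proves the bound with $m\delta$ in place of $2m\delta$. Appendix A shows that $\zeta$-accurate solves add at most $m\delta$ more. ∎

### 3.1 Proof of Main Theorem (Parallel)

*Proof of Theorem 1.* By Lemmas 3 and 2, $\mathbb E\,\mathcal B(\overline H^{-1}M^{-1})\le K_T\le\epsilon^3/(3p^2)$. Markov's inequality and Lemma 1 give (2.2) and (1.1) with probability at least $1-\epsilon$.

Including the final one, the expected number of leverage score computations is
$$1+\sum_{t<T}\frac2{d_t}\le1+2\log p+\frac{2T}p=O(L).$$
Each of the $T=O(pL)$ iterations uses $3k$ solves and $O(\mathrm{nnz}(A))$ other operations.

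For the runtime, each refresh computes $H_0^{-1}$ and $\tau(H_0)$ in time $O(mn^{\omega-1})$. Solves with $H_0$ are then exact and cost $O(n^2)$.

The other systems have the form $B^\top Bz=b$, where $B$ is a row rescaling of $A$. By [Coh16], there is a random matrix $\Pi$ with $O(n\log(n/\zeta))$ rows and $O(\log(n/\zeta))$ nonzeros per column such that, with probability at least $1-\zeta$,
$$\tfrac34B^\top B\preceq(\Pi B)^\top\Pi B\preceq\tfrac54B^\top B.$$
Forming and inverting the middle matrix takes time $O((\mathrm{nnz}(A)+n^\omega)L)$. With this preconditioner, each step of Richardson iteration divides the error by at least $3$ and costs $O(\mathrm{nnz}(A)+n^2)$. A $\zeta$-accurate solve therefore takes time $O((\mathrm{nnz}(A)+n^\omega)L)$, and Lemma 4 permits such solves. ∎

## 4 Analysis of Refine(·): The Sequential Algorithm

The sequential algorithm starts from a cheaper implementation of Algorithm 1.

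**Lemma 7 (Amortized Cost of the Solves).** *Algorithm 1 can be implemented without fast matrix multiplication in expected time $O((n+p)(\mathrm{nnz}(A)+n^2)L^2)$.*

The proof is in Appendix A. The remaining steps work on the determinant maximization form of the problem [CP15]. For $q\ge2$ and $M\succ0$, let
$$\mathcal G_q(M)=-\log\det M+\frac1q\sum_i(a_i^\top Ma_i)^q,\qquad \mathrm{gap}_q(M)=\mathcal G_q(M)-\min\mathcal G_q.$$
In this section $\overline w$ and $\overline H$ refer to the exponent $2q$. The second term of $\mathcal G_q$ is convex and has gradient $\overline H$ at $\overline H^{-1}$. Hence $\overline H^{-1}$ is the minimizer, and
$$\mathrm{gap}_q(M)\ge\mathcal B(\overline HM).\tag{4.1}$$

Given $M=RR^\top$, put $b_i=R^\top a_i$. On symmetric matrices $X$, define
$$f(X)=\frac1q\sum_i\big(b_i^\top(I+X)b_i\big)_+^q,\qquad Q(X)=f(X)-f(0)-\operatorname{Tr}X+\|X\|_F^2.$$
The procedure Refine approximately minimizes $Q$, using the parameters
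$$\Gamma_q=\min\Big\{\frac1{100},\frac{3n\log m}q\Big\},\qquad r=2\sqrt{\Gamma_q}\le\frac15,\qquad\Lambda=5\log(3m),$$
$$\eta=\frac1{8(q\Lambda+n)},\qquad\theta=\min\Big\{\sqrt{\frac\eta{8n}},\ \frac\eta{32r}\Big\}.$$
Its step sizes come from $\mathcal S=\{0\}\cup\{2^{-j}\eta:0\le j\le\lceil\log_2(5qn)\rceil\}$.

> **Algorithm 3: $\mathrm{Refine}(M,q)$**
>
> 1. Factor $M=RR^\top$ and set $X=Z=0$.
> 2. Repeat $\lceil3/\theta\rceil$ times:
>    - Set $Y=(1-\theta)X+\theta Z$ and draw $g$ uniformly from $\{\pm1\}^n$.
>    - Set $h=\nabla Q(Y)\,g$ and $U=\frac12(hg^\top+gh^\top)$.
>    - Replace $X$ by a minimizer of $Q$ over $\{X\}\cup\{Y-sU:s\in\mathcal S\}$.
>    - Replace $Z$ by the projection of $Z-\theta U/\max\{1,\|h\|\}$ onto $\{\|\cdot\|_F\le r\}$.
> 3. Return $R(I+X)R^\top$.

> **Algorithm 4: Sequential algorithm**
>
> 1. Set $q=\min\{p/2,\,300n\log m\}$. Run Algorithm 1 as in Lemma 7, with exponent $2q$ and accuracy $\epsilon_0=1/(300n)$, and keep its matrix $M$.
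> 2. While $q<p/2$:
>    - Set $q\leftarrow\min\{2q,p/2\}$ and rescale $M$ so that $\sum_i(a_i^\top Ma_i)^q=n$.
>    - Repeat $\lceil8\log(60p)\rceil$ times: $M\leftarrow\mathrm{Refine}(M,q)$.
> 3. Repeat $\lceil16\log(p/\epsilon)\rceil$ times: $M\leftarrow\mathrm{Refine}(M,p/2)$.
> 4. Return $\widehat w_i=(a_i^\top Ma_i)^{p/2}$.

Algorithm 4 aborts if step 1 exceeds twenty times its expected time bound, or if $M$ ceases to be positive definite.

**Lemma 8 (Outcome of Refine(·)).** *Refine runs in time $\widetilde O((n+\sqrt{nq})(\mathrm{nnz}(A)+n^2))$. If $\gamma:=\mathrm{gap}_q(M)\le\Gamma_q$, then its output $M^+$ is positive definite and always satisfies $\mathrm{gap}_q(M^+)\le\gamma$. Moreover, $\mathbb E\,\mathrm{gap}_q(M^+)\le\frac78\gamma$.*

### 4.1 Progress in Refine(·)

In this subsection we assume $\gamma\le\Gamma_q$. The function $Q-\|\cdot\|_F^2$ is convex and vanishes at $0$. So $Q$ has a unique minimizer $X^\star$. Write $D=-Q(X^\star)$.

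**Lemma 9 (Quality of the Model).** *If $Q(X)\le0$, then $\|X\|_F\le r$ and $\mathrm{gap}_q(R(I+X)R^\top)\le\gamma+Q(X)$. Moreover, $D\ge\gamma/4$ and $\|X^\star\|_F^2\le D$.*

*Proof.* Let $\Delta(X)=\mathcal G_q(R(I+X)R^\top)-\mathcal G_q(M)$, so that $\Delta\ge-\gamma$. For $|x|\le\frac12$ we have $x^2/4\le x-\log(1+x)\le x^2$. Therefore
$$Q(X)-\tfrac34\|X\|_F^2\le\Delta(X)\le Q(X)\qquad\text{whenever }\|X\|\le\tfrac12.\tag{4.2}$$
If $Q(X)\le0$ and $\|X\|_F\le1$, then
$$-\gamma\le Q(X/2)\le\tfrac12\big(Q(X)-\|X\|_F^2\big)+\tfrac14\|X\|_F^2\le-\tfrac14\|X\|_F^2,$$
so $\|X\|_F\le r$. The set $\{Q\le0\}$ is convex and contains $0$, so it also has no point of Frobenius norm above $1$. The bound on the gap now follows from (4.2).

Define $\overline X$ by $R(I+\overline X)R^\top=\overline H^{-1}$. By (4.1), (1.2), and $\gamma\le\frac1{100}$, we have $\|\overline X\|\le\frac12$. Convexity and (4.2) give
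$$Q(\overline X/4)\le\tfrac14\big(Q(\overline X)-\tfrac34\|\overline X\|_F^2\big)\le\tfrac14\Delta(\overline X)=-\gamma/4.$$
Lastly, strong convexity gives $0=Q(0)\ge Q(X^\star)+\|X^\star\|_F^2$. ∎

In Algorithm 3 the value $Q(X)$ starts at $0$ and never increases. Hence $X$, $Y$, $Z$, and $X^\star$ all lie in the Frobenius ball of radius $r$.

Fix one iteration and condition on the past. Denote the updated matrices by $X^+$ and $Z^+$, and set
$$N=\nabla Q(Y),\qquad\nu=\|N\|_F,\qquad\psi=\min\{\nu,\nu^2\}.$$
Since $g$ is a uniform sign vector,
$$\mathbb EU=N,\quad\langle N,U\rangle=\|h\|^2,\quad\|U\|_F^2\le n\|h\|^2,\quad\mathbb E\|h\|^2=\nu^2,\quad\mathbb E\|h\|^4\le3\nu^4.\tag{4.3}$$
The last bound holds because $\operatorname{Var}(g^\top N^2g)\le2\|N^2\|_F^2\le 2\nu^4$.

**Lemma 10 (Function Decrease).** *We have $\mathbb E\,Q(X^+)\le Q(Y)-\eta\psi/8$.*

*Proof.* Let $t_i=b_i^\top(I+Y)b_i\ge\frac45\|b_i\|^2$ and $S=\sum_it_i^{q-1}b_ib_i^\top$. Then $N=S-I+2Y$. With $\overline\nu=\max\{1,\nu\}$, this gives $\|S\|\le2.4\,\overline\nu$.

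We first check that $\mathcal S$ contains a suitable step size.

- From $-\gamma\le\mathcal G_q(M/2)-\mathcal G_q(M)\le n\log2-\frac34f(0)$ we get $f(0)\le n$.
- Since $Q(X)\le0$, we have $f(X)\le f(0)+\operatorname{Tr}X\le1.2n$.
- Since $\|Y-X\|_F\le2\theta r\le\frac1{2q}$, we have $t_i\le(1+\frac1q)\,b_i^\top(I+X)b_i$. Thus $f(Y)\le1.2en$.

It follows that $\operatorname{Tr}S\le\frac54qf(Y)\le4.1qn$ and $\nu\le\operatorname{Tr}S+\sqrt n+\frac25\le5qn$. So some $s\in\mathcal S$ satisfies $\eta/(2\overline\nu)\le s\le\eta/\overline\nu$.

Let $\Omega$ be the event that $(b_i^\top g)^2\le\Lambda t_i$ and $(b_i^\top h)^2\le\Lambda\nu^2t_i$ for all $i$. By Hoeffding's inequality, $\Pr[\Omega^c]\le4me^{-2\Lambda/5}\le\frac1{2n}$. Since $\|h\|^2\le n\nu^2$ always, we obtain $\mathbb E[\|h\|^2\mathbf 1_\Omega]\ge\nu^2/2$.

On $\Omega$ we have $|s\,b_i^\top Ub_i|\le s\Lambda\nu t_i\le t_i/q$. Within distance $t_i/q$ of $t_i$, the second derivative of $t\mapsto t^q/q$ is at most $eq\,t_i^{q-2}$. Taylor's theorem and (4.3) give
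$$\begin{aligned}Q(Y-sU)-Q(Y)&\le-s\|h\|^2+\frac{eq}2s^2\sum_it_i^{q-2}(b_i^\top g)^2(b_i^\top h)^2+s^2n\|h\|^2\\&\le-s\|h\|^2+\frac{eq\Lambda}2s^2\,h^\top Sh+s^2n\|h\|^2\\&\le-s\|h\|^2+4(q\Lambda+n)\,\overline\nu s^2\|h\|^2\ \le\ -\frac s2\|h\|^2.\end{aligned}$$
Outside $\Omega$ we still have $Q(X^+)\le Q(Y)$, because $0\in\mathcal S$. The expected decrease is therefore at least $s\nu^2/4\ge\eta\psi/8$. ∎

**Lemma 11 (Truncated Mirror Step).** *With $V=Z-X^\star$,*
$$\theta\langle N,V\rangle\le\tfrac12\|V\|_F^2-\tfrac12\mathbb E\|Z^+-X^\star\|_F^2+\eta\psi/8.$$

*Proof.* Let $h'$ and $U'$ be $h$ and $U$ divided by $\max\{1,\|h\|\}$. Projection onto a ball containing $X^\star$ does not increase the distance to $X^\star$. Hence
$$\theta\langle U',V\rangle\le\tfrac12\|V\|_F^2-\tfrac12\|Z^+-X^\star\|_F^2+\tfrac12\theta^2\|U'\|_F^2.$$
By (4.3), $\mathbb E\|U'\|_F^2\le n\min\{1,\nu^2\}\le n\psi$.

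Next, $\|h-h'\|=(\|h\|-1)_+\le\min\{\|h\|,\|h\|^2/4\}$, so (4.3) gives $\mathbb E\|h-h'\|^2\le\psi^2$. Since $\mathbb E\|Vg\|^2=\|V\|_F^2\le4r^2$, Cauchy–Schwarz yields
$$\langle N,V\rangle-\mathbb E\langle U',V\rangle=\mathbb E\big[(h-h')^\top Vg\big]\le2r\psi.$$
The total error is at most $(\frac12\theta^2n+2\theta r)\psi$. By the choice of $\theta$, this is at most $\eta\psi/8$. ∎

*Proof of Lemma 8.* By convexity and the definition of $Y$,
$$(1-\theta)Q(X)+\theta Q(X^\star)\ge Q(Y)-\theta\langle N,Z-X^\star\rangle.$$
Let $D_j=\mathbb E\,Q(X)-Q(X^\star)$ and $P_j=\frac12\mathbb E\|Z-X^\star\|_F^2$ after $j$ iterations. Combining the last inequality with Lemmas 10 and 11 cancels the terms in $\psi$ and leaves
$$D_{j+1}\le(1-\theta)D_j+P_j-P_{j+1}.$$
Sum this over $j<J=\lceil3/\theta\rceil$. Since $D_j$ is nonnegative and nonincreasing, Lemma 9 gives $\theta JD_J\le D_0+P_0\le\frac32D$. Hence the final $X$ satisfies $\mathbb E\,Q(X)\le-D/2\le-\gamma/8$. The claims about $M^+$ now follow from Lemma 9.

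For the runtime, computing $R$, the numbers $\|b_i\|^2$, and the output takes time $O(n\,\mathrm{nnz}(A)+n^3)$. We maintain the vectors $(b_i^\top Xb_i)_i$ and $(b_i^\top Zb_i)_i$, which give the vector $t$ by linearity. Each iteration then computes
$$h=R^\top A^\top\mathrm{Diag}(t)^{q-1}ARg-g+2Yg,\qquad b_i^\top Ub_i=(ARg)_i\,(ARh)_i$$
in time $O(\mathrm{nnz}(A)+n^2)$. The projection and each of the $O(\log(qn))$ evaluations of $Q$ cost $O(m+n^2)$. The number of iterations is
$$O(1/\theta)=O\big(\sqrt{n(q\Lambda+n)}+\sqrt{\Gamma_q}\,(q\Lambda+n)\big)=\widetilde O(n+\sqrt{nq}).\qquad∎$$

### 4.2 Proof of Main Theorem (Sequential)

**Lemma 12 (Doubling the Exponent).** *Let $q\le q'\le2q$ and $\mathrm{gap}_q(M)\le n\log m/q$. Let $M'$ be the positive multiple of $M$ with $\sum_i(a_i^\top M'a_i)^{q'}=n$. Then $\mathrm{gap}_{q'}(M')\le3n\log m/q'$.*

*Proof.* Define $\widehat{\mathcal G}_q(M)=-\log\det M+n\log\|(a_i^\top Ma_i)_i\|_q$. The minimum of $\mathcal G_q(cM)$ over $c>0$ is attained when $\sum_i(c\,a_i^\top Ma_i)^q=n$, and it equals $\widehat{\mathcal G}_q(M)+\frac nq(1-\log n)$. Thus
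$$\min_{c>0}\mathrm{gap}_q(cM)=\widehat{\mathcal G}_q(M)-\min\widehat{\mathcal G}_q.$$
Comparing the $\ell_q$ and $\ell_{q'}$ norms gives $0\le\widehat{\mathcal G}_q-\widehat{\mathcal G}_{q'}\le(\frac1q-\frac1{q'})n\log m$. Therefore
$$\mathrm{gap}_{q'}(M')\le\mathrm{gap}_q(M)+\Big(\frac1q-\frac1{q'}\Big)n\log m\le\frac{3n\log m}{q'}.\qquad∎$$

*Proof of Theorem 2.* Except with probability $\frac1{300}+\frac1{20}$, step 1 finishes and its matrix satisfies (2.2) with exponent $2q$ and accuracy $\epsilon_0$. In that case, using $\sum_i\overline w_i=n$,
$$\mathrm{gap}_q(M)\le\frac{n\epsilon_0}{2q}+\frac nq\big(e^{\epsilon_0/2}-1\big)\le\frac1{150q}\le\frac{\Gamma_q}3.$$

We claim that step 2 is likely to preserve the bound $\mathrm{gap}_q(M)\le\Gamma_q/3$. If the loop is entered, then $q\ge300n\log m$, so $\Gamma_q=3n\log m/q$ throughout. By Lemma 12, the gap is at most $\Gamma_q$ after $q$ is increased and $M$ is rescaled. By Lemma 8 and $\frac78\le e^{-1/8}$, the calls to Refine bring its expectation down to at most $\Gamma_q/(60p)$. So each pass fails with probability at most $1/(20p)$. There are fewer than $p$ passes, so their total failure probability is at most $1/20$.

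If no failure has occurred, the expected gap after step 3 is at most $\epsilon^2/(100p^2)$. The gap then exceeds $\epsilon^2/(3p^2)$ with probability at most $3/100$. When it does not, (4.1) and Lemma 1 give (1.1). The failure probabilities sum to less than $1/3$.

By Lemma 7, step 1 takes time $\widetilde O(n(\mathrm{nnz}(A)+n^2))$. Steps 2 and 3 make $O(\log^2p+\log(1/\epsilon))$ calls to Refine, all with $q\le p/2$. Each rescaling and the output step cost $O(n\,\mathrm{nnz}(A))$. Lemma 8 now gives the stated runtime. ∎

## Appendix A. Technical Proofs: Inexact Solves and Their Cost

All iterates of Algorithm 1 lie in $[\delta,1]^m$. Hence $\delta H_0\preceq H\preceq H_0/\delta$ in every iteration.

*Proof of Lemma 4 for $\zeta$-accurate solves.* Run the exact and inexact versions of one iteration on the same Gaussian vectors, and mark inexact quantities with a prime. The vectors $\xi_0$ and $y_i$ are the same in both versions.

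On $[\delta,1]^m$ we have $0\le\mathcal K\le m(1+\log(1/\delta))$. So the event that some solve fails contributes $O(\zeta m\log(1/\delta))$ to the expectation. In the rest of the proof, all errors are restricted to the event that no solve fails.

Put $G=H+H_0$. The map $C=G^{-1}(H-H_0)$ does not increase $\|\cdot\|_G$. Also, $\|\cdot\|_G$ is at most $\sqrt{2/\delta}$ times each of $\|\cdot\|_H$ and $\|\cdot\|_{H_0}$. Therefore
$$\|\xi'-\xi\|_H\le\|C(\xi_1'-\xi_1)\|_G+\zeta\|C(\xi_1'-\xi_0)\|_G\le\zeta\sqrt{2/\delta}\,\big(3\|\xi_1\|_H+\|\xi_0\|_{H_0}\big).$$
We have $\mathbb E\|\xi_1\|_H^2=\mathbb E\|\xi_0\|_{H_0}^2=n$. Moreover, $w_i^\beta(a_i^\top z)^2\le\sigma_i(w)\|z\|_H^2\le\|z\|_H^2$ for every $z$. It follows that
$$\mathbb E\big[w_i^\beta\|x_i'-x_i\|^2\big]=O(\zeta^2n/\delta).$$

For fixed $y$, the function $x\mapsto\sqrt{\mathrm{Est}(x,y,\tau_0)}$ is a norm bounded by $(1+\sqrt{\tau_0}/\|y\|)\|x\|$. Also $\mathbb E[\tau_i(H_0)/\|y_i\|^2]=1/(k-2)$. Clipping is $1$-Lipschitz on square roots, so Cauchy–Schwarz gives
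$$\mathbb E\Big|\sqrt{(w_i^+)'}-\sqrt{w_i^+}\Big|=O\big(\zeta\sqrt{n/\delta}\big).$$
Each summand of $\mathcal K$ is $(2/\sqrt\delta)$-Lipschitz as a function of $\sqrt{w_i}\in[\sqrt\delta,1]$. Including the failure event, $\mathbb E\,\mathcal K(w^+)$ thus changes by $O(m\zeta\sqrt n/\delta)=O(c_0m\delta)$. This is at most $m\delta$ when $c_0$ is small enough. ∎

*Proof of Lemma 7.* A refresh computes $H_0^{-1}$ and $\tau(H_0)$ in time $O(n\,\mathrm{nnz}(A)+n^3)$, and there are $O(L)$ refreshes in expectation. The output step has the same cost as one refresh.

We solve the systems in $G\in\{H,(H+H_0)/2\}$ by conjugate gradients, started at zero and preconditioned with $H_0$. Each step costs $O(\mathrm{nnz}(A)+n^2)$. We use the standard guarantee (see [AL86]): for every polynomial $P$ of degree at most $j$ with $P(0)=1$, the relative error in $\|\cdot\|_G$ after $j$ steps is at most $\max_\lambda|P(\lambda)|$. Here $\lambda$ ranges over the eigenvalues of $H_0^{-1}G$, all of which lie in $[\delta,1/\delta]$.

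We stop once the residual, measured in $\|\cdot\|_{H_0^{-1}}$, is at most $\delta\zeta$ times its initial value. The relative residual and the relative error differ by a factor of at most $1/\delta$. So the output is $\zeta$-accurate, and the method has stopped by the time the relative error reaches $\delta^2\zeta$.

By (1.2) and Lemma 3, at most $3\mathcal E(H)$ eigenvalues of $\overline H^{-1}H$ lie outside $[e^{-1},e]$. The same holds for $H_0$. Therefore $z^\top Gz/z^\top H_0z\in[e^{-2},e^2]$ on a subspace of codimension at most $3(\mathcal E(H)+\mathcal E(H_0))$. By the Courant–Fischer theorem, the eigenvalues $\lambda_1,\dots,\lambda_\ell$ of $H_0^{-1}G$ outside $[e^{-2},e^2]$ number
$$\ell\le6\big(\mathcal E(H)+\mathcal E(H_0)\big).$$
Take $P(x)=(1-x/e^2)^d\prod_{j\le\ell}(1-x/\lambda_j)$. It vanishes at these eigenvalues, and on $[e^{-2},e^2]$ it satisfies $|P|\le(1-e^{-4})^d(e^2/\delta)^\ell$. Hence $O((1+\ell)L)$ steps suffice.

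By Lemma 2, the expected total number of conjugate gradient steps is
$$O\Big(L\sum_{t<T}(1+E_t+F_t)\Big)=O\big(L(T+n\log m)\big)=O\big((n+p)L^2\big).\qquad∎$$
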